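\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\fedmuon}{\textsc{FedMuon}}
\DeclareMathOperator{\lmo}{lmo}
\DeclareMathOperator{\Avg}{Avg}

\title{FedMuon, One Round at a Time: A Short Convergence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\fedmuon{} is a federated optimizer that applies a linear minimization oracle (LMO) to a bias-corrected momentum. Takezawa, Koloskova, Jiang, and Stich established its convergence rate for arbitrarily heterogeneous clients. We give a short, self-contained proof of their theorem. We subtract the accumulated noise from each momentum and compare the rest with the client's gradient at the server's current point. The remainder obeys one scalar recursion over rounds, and the noise is bounded by summing squared coefficients. The proof gives explicit constants and reduces two terms of the rate by a factor equal to the number of local steps. It also covers client sampling and, with one more lemma, any number of Newton--Schulz iterations.
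\end{abstract}

\section{Introduction}

Muon \citep{jordan} moves the parameters in the direction that an LMO assigns to the momentum. The LMO is nonlinear, so in federated learning the average of the clients' directions need not decrease the global loss. \citet{takezawa} showed that this can stall training altogether. Their remedy, \fedmuon{}, corrects the input of the LMO with control variates in the style of SCAFFOLD \citep{karimireddy}. Their main theorem (Theorem~2) gives a rate under full participation that improves with the number of clients and needs no bound on heterogeneity.\footnote{Numbers of their theorems and lemmas refer to the arXiv version of September 2025.}

The only earlier proof that we know is the original one, which consists of eleven lemmas. It estimates three quantities separately: the error of a local momentum, its change during a round, and the error of the global control variate. The first and third estimates each expand a client's entire gradient history along its participation times, sum by parts, and bound the resulting terms using binomial and geometric distributions.

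In this paper, we replace these estimates with a single identity for the input of the LMO. The identity has a noise part and a drift part, and each is bounded in a few lines. The outline follows the single-machine analysis of \citet{cutkosky}, and the recursion over rounds is modeled on that of \citet{karimireddy}. What we add is a decomposition that lets these two arguments apply directly to \fedmuon{}.

The paper makes the following contributions:
\begin{itemize}
\item We prove the main theorem of \citet{takezawa}, for every norm and under the same assumptions, from three short lemmas.
\item The bound has explicit constants, and two of its initialization terms are $K$ times smaller than before, where $K$ is the number of local steps.
\item The same proof allows $S$ of the $n$ clients to be sampled per round. The only effect is to replace the number of rounds $R$ by $SR/n$.
\item We also recover their theorem for the inexact LMO.
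\end{itemize}

\paragraph{Notation:}
The parameter space $\mathcal X$ is $\mathbb R^d$ or $\mathbb R^{d_1\times d_2}$, with the entrywise inner product and the Frobenius norm $\|\cdot\|_F$. We fix any norm $\|\cdot\|$ on $\mathcal X$, write $\|\cdot\|_\star$ for its dual, and put $\rho:=\sup_{X\ne0}\|X\|_\star/\|X\|_F$. The Schatten $p$-norm is $\|\cdot\|_p$.

\section{Preliminary}

This section fixes the problem and the oracle. Earlier work is discussed further in Appendix~\ref{app:related}.

\paragraph{Federated Learning:}
Client $i\in\{1,\dots,n\}$ has a differentiable loss $f_i(X)=\E_{\xi\sim\mathcal D_i}F_i(X;\xi)$. The goal is to minimize $f:=\frac1n\sum_i f_i$, whose infimum $f^\star$ is finite. Training starts at a fixed point $X^{(0)}$, and $r_0:=f(X^{(0)})-f^\star$.

\paragraph{Linear Minimization Oracle:}
Let $\lmo(G)$ be a minimizer of $\langle G,D\rangle$ over $\|D\|\le1$. By the definition of the dual norm,
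\begin{equation}\label{eq:lmo}
\|\lmo(G)\|\le1,\qquad \langle G,\lmo(G)\rangle=-\|G\|_\star .
\end{equation}
Muon corresponds to the spectral norm.

\section{FedMuon}

Algorithm~\ref{alg} is the method of \citet{takezawa}, with the initialization required by their theorem. With that initialization, the control variate $C_i^{(r)}$ is always the momentum stored by client $i$, and $C^{(r)}$ is the mean of the $C_i^{(r)}$. We have written the algorithm in this form. As usual, the sets $\mathcal S_r$, the samples $\xi_i^{(r,k)}\sim\mathcal D_i$, and the tuple of initial momenta are mutually independent.

\begin{algorithm}[h]
\caption{\fedmuon{} \citep{takezawa}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $X^{(0)}$, initial momenta $C_i^{(0)}=M_i^{(0,0)}$, stepsize $\eta$, and $\alpha\in(0,1]$.
\For{$r=0,\dots,R-1$}
\State Draw a uniformly random set $\mathcal S_r$ of $S$ clients, and let $C^{(r)}\gets\frac1n\sum_{i=1}^nC_i^{(r)}$.
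\For{$i\in\mathcal S_r$}
\State $X_i^{(r,0)}\gets X^{(r)}$ and $M_i^{(r,0)}\gets C_i^{(r)}$.
\For{$k=0,\dots,K-1$}
\State $M_i^{(r,k+1)}\gets(1-\alpha)M_i^{(r,k)}+\alpha\nabla F_i(X_i^{(r,k)};\xi_i^{(r,k)})$.
\State $G_i^{(r,k+1)}\gets M_i^{(r,k+1)}-C_i^{(r)}+C^{(r)}$.
\State $D_i^{(r,k+1)}\gets\lmo(G_i^{(r,k+1)})$ and $X_i^{(r,k+1)}\gets X_i^{(r,k)}+\eta D_i^{(r,k+1)}$.
\EndFor
\EndFor
\State $C_i^{(r+1)}\gets M_i^{(r,K)}$ if $i\in\mathcal S_r$, and $C_i^{(r+1)}\gets C_i^{(r)}$ otherwise.
\State $X^{(r+1)}\gets\frac{n-S}{n}X^{(r)}+\frac1n\sum_{i\in\mathcal S_r}X_i^{(r,K)}$.
\EndFor
\end{algorithmic}
\end{algorithm}

Stationarity is measured at $X^{(r,k)}:=\frac{n-S}{n}X^{(r)}+\frac1n\sum_{i\in\mathcal S_r}X_i^{(r,k)}$. When $S=n$, this is the mean of the local iterates.

\section{Convergence Analysis}

\subsection{Assumptions}

Both assumptions are those of \citet{takezawa}.

\begin{assumption}\label{as:smooth}
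For all $i$ and all $X,Y\in\mathcal X$, we have $\|\nabla f_i(X)-\nabla f_i(Y)\|_\star\le L\|X-Y\|$.
\end{assumption}

\begin{assumption}\label{as:noise}
For all $i$ and all $X\in\mathcal X$, a sample $\xi\sim\mathcal D_i$ satisfies $\E\nabla F_i(X;\xi)=\nabla f_i(X)$ and $\E\|\nabla F_i(X;\xi)-\nabla f_i(X)\|_F^2\le\sigma^2$.
\end{assumption}

Let $\sigma_0^2:=\frac1n\sum_i\E\|M_i^{(0,0)}-\nabla f_i(X^{(0)})\|_F^2$, $\tilde\sigma:=\rho\sigma$, and $\tilde\sigma_0:=\rho\sigma_0$. We take $Lr_0>0$, since otherwise $X^{(0)}$ is already stationary.

\subsection{Convergence Result}

The following theorem is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:smooth} and~\ref{as:noise} hold, and let $1\le S\le n$. Put $Q:=SR/n$ and
\[
\varepsilon:=\max\left\{\Big(\frac{Lr_0\tilde\sigma^2}{nQK}\Big)^{\frac14},\ \Big(\frac{Lr_0\tilde\sigma}{Q\sqrt K}\Big)^{\frac13},\ \Big(\frac{Lr_0}{Q}\Big)^{\frac12}\right\},\qquad
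\eta:=\frac{r_0}{5QK\varepsilon},\qquad \alpha:=\frac{Lr_0}{QK\varepsilon^2}.
\]
Then Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:rate}
\frac1{RK}\sum_{r=0}^{R-1}\sum_{k=0}^{K-1}\E\|\nabla f(X^{(r,k)})\|_\star
\le15\,\varepsilon+8\,\tilde\sigma_0\max\left\{\frac1Q,\ \Big(\frac{\tilde\sigma^2}{Lr_0nQK}\Big)^{\frac12},\ \Big(\frac{\tilde\sigma^2}{Lr_0Q^2K}\Big)^{\frac13}\right\}.
\end{equation}
\end{theorem}

\paragraph{Discussion:}
Theorem~2 of \citet{takezawa} states that, for $S=n$ and suitable $\eta$ and $\alpha$, the left side of \eqref{eq:rate} is
\[
\mathcal O\left(\Big(\frac{Lr_0\tilde\sigma^2}{nRK}\Big)^{\frac14}+\Big(\frac{Lr_0\tilde\sigma}{R\sqrt K}\Big)^{\frac13}+\Big(\frac{Lr_0}{R}\Big)^{\frac12}
+\tilde\sigma_0\left[\frac1R+\Big(\frac{\tilde\sigma^2K}{Lr_0Rn}\Big)^{\frac12}+\Big(\frac{\tilde\sigma^2K^2}{Lr_0R^2}\Big)^{\frac13}\right]\right).
\]
For $S=n$ we have $Q=R$. The first four terms then appear unchanged in \eqref{eq:rate}, and the last two appear divided by $K$. Hence Theorem~\ref{thm:main} implies their theorem for all values of the parameters.

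\paragraph{Comparison with the Existing Analysis of Client Sampling:}
The case $S<n$ lies outside their main theorem and is treated in their Lemma~11. Relative to that lemma, \eqref{eq:rate} has the same first and fourth terms, and has $n/S$ in place of $(n/S)^2$ inside the second and third. Our last two terms are theirs multiplied by $n/(SK)$ and $(n/S)^{1/3}/K$. So we recover that lemma when $SK\ge n$. We also recover it once $R$ is large enough that $\tilde\sigma_0\varepsilon\le Lr_0$, because the maximum in \eqref{eq:rate} equals $\varepsilon^2/(Lr_0)$. In the remaining case we do not claim its last two terms.\footnote{Its fifth term derives from the noise term $\tilde\sigma\sqrt{\alpha S}/n$ in their Lemma~10, which is too small when $S<n/\pi$. Indeed, for $\mathcal X=\mathbb R$, $f_i\equiv0$, and Gaussian noise of variance $\sigma^2$, we have $\E|C^{(r)}|\to\sigma\sqrt{2\alpha/(\pi(2-\alpha)n)}$ for every $S$. The case $S=n$ is unaffected.}

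\paragraph{Proof Sketch:}
We write each momentum as $M_i^{(r,k)}=\nabla f_i(X^{(r)})+U_i^{(r,k)}+Z_i^{(r,k)}$, where $Z$ is the moving average of the gradient noise alone. The first summand is constant during a round, so the bias correction replaces it exactly by $\nabla f(X^{(r)})$. This removes heterogeneity from the problem. All points visited in a round lie within $K\eta$ of $X^{(r)}$. A round therefore multiplies the drift $U$ of a sampled client by $(1-\alpha)^K$, up to an error of order $LK\eta$. The weights in $Z$ are $\alpha,\alpha(1-\alpha),\dots$ no matter when the client was sampled, so participation times never have to be examined.

\section{FedMuon with Inexact LMO}

Now let $\|\cdot\|$ be the spectral norm on $\mathbb R^{d_1\times d_2}$, so that $\|\cdot\|_\star=\|\cdot\|_1$ and $\rho=\sqrt{\min\{d_1,d_2\}}$. With $T$ Newton--Schulz iterations, $\lmo(G)$ is replaced by $-Y_T$, where
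\begin{equation}\label{eq:ns}
Y_0=G/\|G\|_F,\qquad Y_{t+1}=\tfrac{15}8Y_t-\tfrac54(Y_tY_t^\top)Y_t+\tfrac38(Y_tY_t^\top)^2Y_t .
\end{equation}
For $G=0$ the output is $0$. The next result contains Theorem~3 of \citet{takezawa} and is proved in Appendix~\ref{app:ns}.

\begin{theorem}\label{thm:ns}
In the setting of Theorem~\ref{thm:main}, use \eqref{eq:ns} with any $T\ge0$ in place of the spectral LMO. Let $\kappa$ be the smallest nonzero singular value of $G/\|G\|_F$ over all nonzero inputs $G=G_i^{(r,k)}$ of the run, and let
\begin{equation}\label{eq:p}
p:=1+\frac{\log\big(1-(1-\kappa)^{1.5^T}\big)}{\log\kappa}.
\end{equation}
(If $\kappa=1$ or all inputs vanish, take $p=1$.) Then \eqref{eq:rate} holds with $\|\cdot\|_p$ in place of $\|\cdot\|_\star$ on the left.
\end{theorem}

\paragraph{Discussion:}
The exponent $p$ is random and depends on the whole run. This causes no difficulty, because we sum the descent inequality along each run before taking expectations.

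\section{Conclusion}

The rate of \fedmuon{} follows from one descent inequality per round, one scalar recursion, and one variance computation. The argument uses the oracle only through the length of its output and the inner product of that output with its input. For this reason it serves both the exact LMO and the Newton--Schulz iteration.

\appendix

\section{Related Work}\label{app:related}

\paragraph{Federated Learning:}
\citet{karimireddy} control the staleness of control variates by a recursion over rounds, and Lemma~\ref{lem:drift} adapts that idea. \citet{cheng} and \citet{yan} combine control variates with a momentum kept at the server. The latter also normalize the local steps, which bounds the clients' movement as in \eqref{eq:move} below. \citet{zhang} and \citet{liu} analyze two other algorithms named FedMuon. Both aggregate the clients' momenta, and the former assumes bounded heterogeneity. In Algorithm~\ref{alg} each client keeps its own momentum throughout, so these results do not give Theorem~\ref{thm:main}.

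\paragraph{LMO-based Optimization Methods:}
\citet{cutkosky} bound the progress of a normalized step in terms of the momentum error, and split that error into initialization, drift, and noise. \citet{kovalev} and \citet{pethick} extend this analysis to arbitrary norms. Lemma~\ref{lem:descent} is their descent argument, also used by \citet{takezawa}, applied to a whole round. Single-machine analyses with inexact oracles include \citet{shulgin} and \citet{peng}. The proofs below invoke no result from these papers.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Notation}

Put
\[
q:=S/n,\qquad h:=K\eta,\qquad \beta:=1-\alpha,\qquad \gamma:=1-\beta^K,
\]
so that $Q=qR$. A bar denotes the mean over all $n$ clients, and $\Avg_r:=\frac1{SK}\sum_{i\in\mathcal S_r}\sum_{k=1}^K$ denotes the mean over the steps of round $r$. Sums over $r$ run from $0$ to $R-1$. Every direction has norm at most $1$, so for $i\in\mathcal S_r$ and $0\le k\le K$,
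\begin{equation}\label{eq:move}
\|X_i^{(r,k)}-X^{(r)}\|\le h,\qquad \|X^{(r,k)}-X^{(r)}\|\le qh .
\end{equation}
The second bound includes $X^{(r+1)}=X^{(r,K)}=X^{(r)}+qh\Avg_rD_i^{(r,k)}$.

We write $M_i^{(r,0)}:=C_i^{(r)}$ for unsampled clients too. For $i\in\mathcal S_r$, let
\[
N_i^{(r,k)}:=\nabla F_i(X_i^{(r,k)};\xi_i^{(r,k)})-\nabla f_i(X_i^{(r,k)}),\qquad
Z_i^{(r,k+1)}:=\beta Z_i^{(r,k)}+\alpha N_i^{(r,k)} .
\]
Here $Z_i^{(0,0)}:=0$ for every client, and $Z$ is carried between rounds in the same way as $M$. That is, $Z_i^{(r+1,0)}$ equals $Z_i^{(r,K)}$ if $i\in\mathcal S_r$ and $Z_i^{(r,0)}$ otherwise. Define the drift by
\[
U_i^{(r,k)}:=M_i^{(r,k)}-Z_i^{(r,k)}-\nabla f_i(X^{(r)}).
\]
Since $G_i^{(r,k)}=M_i^{(r,k)}-M_i^{(r,0)}+\bar M^{(r,0)}$, the error of the oracle's input is
\begin{equation}\label{eq:split}
G_i^{(r,k)}-\nabla f(X^{(r)})=\big(U_i^{(r,k)}-U_i^{(r,0)}+\bar U^{(r,0)}\big)+\big(Z_i^{(r,k)}-Z_i^{(r,0)}+\bar Z^{(r,0)}\big).
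\end{equation}

\subsection{Useful Lemma}

For Theorem~\ref{thm:main}, the norm $\|\cdot\|_\circ$ below is simply $\|\cdot\|_\star$.

\begin{lemma}\label{lem:descent}
Fix a run and a norm $\|\cdot\|_\circ\le\|\cdot\|_\star$. Suppose that each input $G$ of the oracle and its output $D$ satisfy $\|D\|\le1$ and $\langle G,D\rangle\le-\|G\|_\circ$. Then
\[
\frac1{RK}\sum_r\sum_{k=0}^{K-1}\|\nabla f(X^{(r,k)})\|_\circ\le\frac{r_0}{Qh}+2Lh+\frac2R\sum_r\Avg_r\|G_i^{(r,k)}-\nabla f(X^{(r)})\|_\star .
\]
\end{lemma}

\begin{proof}
Let $V:=\nabla f(X^{(r)})$. Each pair $(G,D)$ satisfies
\[
\langle V,D\rangle\le-\|G\|_\circ+\|G-V\|_\star\le-\|V\|_\circ+2\|G-V\|_\star .
\]
Integrating Assumption~\ref{as:smooth} along a segment gives $f(Y)\le f(X)+\langle\nabla f(X),Y-X\rangle+\frac L2\|Y-X\|^2$. Applied to the step $X^{(r+1)}-X^{(r)}=qh\Avg_rD_i^{(r,k)}$, this yields
\[
f(X^{(r+1)})\le f(X^{(r)})-qh\|V\|_\circ+2qh\Avg_r\|G_i^{(r,k)}-V\|_\star+\tfrac L2q^2h^2 .
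\]
Sum over $r$ and divide by $qhR=Qh$. To finish, note that $\|\nabla f(X^{(r,k)})\|_\circ\le\|\nabla f(X^{(r)})\|_\circ+Lh$ by \eqref{eq:move}.
\end{proof}

\subsection{Main Proof}

We bound the two brackets in \eqref{eq:split}. The only property of the oracle used for this is $\|D\|\le1$.

\begin{lemma}\label{lem:drift}
We have
\[
\frac1R\sum_r\E\Avg_r\big\|U_i^{(r,k)}-U_i^{(r,0)}+\bar U^{(r,0)}\big\|_\star\le\frac{2\tilde\sigma_0}{Q\gamma}+\frac{5Lh}\gamma .
\]
\end{lemma}

\begin{proof}
For $i\in\mathcal S_r$, subtracting the updates of $M$ and $Z$ gives
\[
U_i^{(r,k+1)}=\beta U_i^{(r,k)}+\alpha\big(\nabla f_i(X_i^{(r,k)})-\nabla f_i(X^{(r)})\big).
\]
The gradient difference has dual norm at most $Lh$ by \eqref{eq:move}, and $\alpha\sum_{j<k}\beta^j\le1$. Hence
\begin{equation}\label{eq:contract}
\|U_i^{(r,k)}-\beta^kU_i^{(r,0)}\|_\star\le Lh .
\end{equation}
Let $u_r:=\frac1n\sum_{i=1}^n\E\|U_i^{(r,0)}\|_\star$. By \eqref{eq:contract}, the norm in the statement is at most $\|U_i^{(r,0)}\|_\star+\|\bar U^{(r,0)}\|_\star+Lh$. The set $\mathcal S_r$ is uniform and independent of the $U_i^{(r,0)}$, so the $r$-th summand is at most $2u_r+Lh$.

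By \eqref{eq:contract} with $k=K$, a sampled client ends the round with drift of dual norm at most $(1-\gamma)\|U_i^{(r,0)}\|_\star+Lh$. An unsampled client keeps its drift. Moving the reference point from $X^{(r)}$ to $X^{(r+1)}$ then adds at most $qLh$ in either case, by \eqref{eq:move}. Each client is sampled with probability $q$, so
\[
u_{r+1}\le(1-q\gamma)\,u_r+2qLh .
\]
Summing over $r$ gives $q\gamma\sum_ru_r\le u_0+2qLhR$, and $u_0\le\tilde\sigma_0$ by Jensen's inequality. Thus $\frac1R\sum_ru_r\le\frac{\tilde\sigma_0}{Q\gamma}+\frac{2Lh}\gamma$, and the claim follows because $\gamma\le1$.
\end{proof}

\begin{lemma}\label{lem:noise}
For every $r$, we have
\[
\E\Avg_r\big\|Z_i^{(r,k)}-Z_i^{(r,0)}+\bar Z^{(r,0)}\big\|_\star\le\tilde\sigma\sqrt{\alpha/n}+\tilde\sigma\alpha\sqrt{2K}.
\]
\end{lemma}

\begin{proof}
Condition on all the sets $\mathcal S_0,\dots,\mathcal S_{R-1}$. Listed in lexicographic order of $(r,k,i)$, the noises $N_i^{(r,k)}$ are martingale differences by Assumption~\ref{as:noise}, and hence orthogonal in $L^2$. A combination of distinct noises with fixed coefficients $c_j$ therefore satisfies
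\begin{equation}\label{eq:orth}
\E\Big\|\sum_jc_jN_j\Big\|_\star\le\rho\Big(\E\Big\|\sum_jc_jN_j\Big\|_F^2\Big)^{1/2}\le\tilde\sigma\Big(\sum_jc_j^2\Big)^{1/2}.
\end{equation}
In $Z_i^{(r,0)}$, the past noises of client $i$ have coefficients $\alpha,\alpha\beta,\alpha\beta^2,\dots$, from newest to oldest. Their squares sum to at most $\alpha^2/(1-\beta^2)\le\alpha$. Different clients have distinct noises, so the sum of squares for $\bar Z^{(r,0)}$ is at most $\alpha/n$. For
\[
Z_i^{(r,k)}-Z_i^{(r,0)}=-(1-\beta^k)Z_i^{(r,0)}+\alpha\sum_{j=0}^{k-1}\beta^{k-1-j}N_i^{(r,j)},
\]
it is at most $(1-\beta^k)^2\alpha+k\alpha^2\le2K\alpha^2$, since $(1-\beta^k)^2\le1-\beta^k\le k\alpha$. Apply \eqref{eq:orth} to these two combinations and add.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:lmo}, Lemma~\ref{lem:descent} applies with $\|\cdot\|_\circ=\|\cdot\|_\star$. Take expectations and use \eqref{eq:split} with Lemmas~\ref{lem:drift} and~\ref{lem:noise}. The left side of \eqref{eq:rate} is then at most
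\begin{equation}\label{eq:master}
\frac{r_0}{Qh}+\frac{12Lh}\gamma+2\tilde\sigma\sqrt{\frac\alpha n}+3\tilde\sigma\alpha\sqrt K+\frac{4\tilde\sigma_0}{Q\gamma}.
\end{equation}
With $\alpha=Lr_0/(QK\varepsilon^2)$, the three lower bounds on $\varepsilon$ in its definition read
\[
\tilde\sigma\sqrt{\alpha/n}\le\varepsilon,\qquad \tilde\sigma\alpha\sqrt K\le\varepsilon,\qquad \alpha K\le1 .
\]
The last one shows that $\alpha\in(0,1]$ and that $\gamma\ge1-e^{-\alpha K}\ge\alpha K/2=Lr_0/(2Q\varepsilon^2)$. Since $h=r_0/(5Q\varepsilon)$, the quantity \eqref{eq:master} is at most
\[
5\varepsilon+\tfrac{24}5\varepsilon+2\varepsilon+3\varepsilon+\frac{8\tilde\sigma_0\varepsilon^2}{Lr_0}\le15\varepsilon+8\tilde\sigma_0\frac{\varepsilon^2}{Lr_0}.
\]
Finally, $\varepsilon^2/(Lr_0)$ is exactly the maximum in \eqref{eq:rate}.
\end{proof}

\section{Proof of Theorem~\ref{thm:ns}}\label{app:ns}

The inner-product bound below is Lemma~12 of \citet{takezawa}, and the estimate \eqref{eq:phi} is also theirs. We give a full proof, in which a concavity argument supplies the passage from \eqref{eq:phi} to the Schatten norm.

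\begin{lemma}\label{lem:ns}
Let $G\ne0$, and suppose that the nonzero singular values $x_j$ of $G/\|G\|_F$ are at least $\kappa\in(0,1)$. Then $p$ in \eqref{eq:p} lies in $[1,2]$, and \eqref{eq:ns} gives $\|Y_T\|\le1$ and $\langle G,Y_T\rangle\ge\|G\|_p$.
\end{lemma}

\begin{proof}
One iteration keeps the singular vectors and applies $\phi(x)=\frac{15}8x-\frac54x^3+\frac38x^5$ to the singular values. On $[0,1]$,
\begin{equation}\label{eq:phi}
0\le1-\phi(x)=(1-x)^3\big(1+\tfrac98x+\tfrac38x^2\big)\le(1-x)^{3/2},
\end{equation}
because $1+\frac98x+\frac38x^2\le1+\frac32x\le(1-x)^{-3/2}$ for $0\le x<1$. Put $\theta:=1.5^T$ and $w(x):=1-(1-x)^\theta$. By induction, the $T$-fold composition $\phi_T$ satisfies $w\le\phi_T\le1$ on $[0,1]$. In particular, $\|Y_T\|\le1$.

Definition \eqref{eq:p} says that $w(\kappa)=\kappa^{p-1}$, so $\kappa\le w(\kappa)\le1$ gives $p\in[1,2]$. The ratio
\[
\frac{w(x)}{xw'(x)}=\int_0^1\Big(\frac{1-vx}{1-x}\Big)^{\theta-1}dv
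\]
is nondecreasing on $(0,1)$, so $t\mapsto\log w(e^t)$ is concave on $(-\infty,0]$. This function equals $(p-1)t$ at $t=\log\kappa$ and at $t=0$. Hence $w(x)\ge x^{p-1}$ on $[\kappa,1]$. Since $\sum_jx_j^p\ge\sum_jx_j^2=1$, we conclude that
\[
\frac{\langle G,Y_T\rangle}{\|G\|_F}=\sum_jx_j\phi_T(x_j)\ge\sum_jx_j^p\ge\Big(\sum_jx_j^p\Big)^{1/p}=\frac{\|G\|_p}{\|G\|_F}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ns}]
On each run, the hypothesis of Lemma~\ref{lem:descent} holds with $\|\cdot\|_\circ=\|\cdot\|_p\le\|\cdot\|_1$. For $\kappa<1$ this follows from Lemma~\ref{lem:ns}. Otherwise every input has rank at most one, and \eqref{eq:ns} is an exact LMO. The right side of Lemma~\ref{lem:descent} does not involve $p$, and Lemmas~\ref{lem:drift} and~\ref{lem:noise} still apply. Taking expectations gives the bound \eqref{eq:master}, which we have shown to be at most the right side of \eqref{eq:rate}.
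\end{proof}

\end{document}
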